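# SHARP GROWTH CONDITIONS FOR INCREASING PROXIMAL PARAMETERS IN LINEAR AND POLYNOMIAL $P_0$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how fast proximal parameters $\rho_k\to\infty$, fixed in advance, must grow for the proximal point iterates to approach the nonempty bounded solution set of a generalized $P_0$ variational inequality from every starting point. A nondecreasing sequence works for all affine problems on polyhedral sets if and only if $\limsup \log\rho_{k+1}/\log(\rho_1\cdots\rho_k)=\infty$. A sequence, monotone or not, works for all semialgebraic problems if and only if $\limsup k^{-1}\log\log\rho_k=\infty$. Necessity is shown by explicit linear and polynomial complementarity problems with unique solutions. In particular, $\rho_k=2^{2^k}$ gives divergent iterates on a $P_0$ linear complementarity problem with 36 variables, whereas $\rho_k=2^{k!}$ works throughout the semialgebraic class.

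**Keywords:** divergence; linear complementarity problems; lower bounds; $P_0$-functions; proximal point algorithm; semialgebraic mappings; variational inequalities

**Mathematics Subject Classification (2020)** 47J20, 47J25, 65K15, 90C33

## 1. Introduction

The proximal point algorithm (PPA) replaces a variational inequality (VI) with mapping $F$ by a sequence of VIs with mappings $\rho_kF(x)+x-x_{k-1}$. For a solvable monotone problem, any parameters $\rho_k$ bounded away from zero give convergence (Rockafellar, 1976). Thus the parameters can be fixed before the problem is seen.

For $P_0$ problems with nonempty bounded solution sets, Tikhonov regularization keeps this advantage, since it is enough that its parameter tends to zero (Facchinei & Kanzow, 1999; Ravindran & Gowda, 2000). The PPA was extended to $P_0$ complementarity problems by Yamashita, Imai, and Fukushima (2001). For generalized $P_0$ problems, Tran, Pham, and Huynh (2023) proved that the iterates approach a nonempty bounded solution set whenever

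$$\rho_k\to\infty\quad\text{and}\quad \|x_{k-1}\|/\rho_k\to0. \tag{1}$$

They enforced (1) by choosing $\rho_k$ after $x_{k-1}$ is known, and asked whether the second condition is redundant. Failures of the PPA are known in other nonmonotone classes, for example with small parameters under negative comonotonicity (Gorbunov, Taylor, Horváth, & Gidel, 2022) and under star monotonicity at a single zero (Brito, Lara, & Yuan, 2026). Those examples do not address this question.

In this paper, we determine what can replace the second condition in (1) for two basic classes of problems with nonempty bounded solution sets. For a sequence $\rho_k\to\infty$, put

$$\Lambda=\limsup_{k\to\infty}\frac{\log\rho_{k+1}}{\log(\rho_1\cdots\rho_k)},\qquad \Gamma=\limsup_{k\to\infty}\frac{\log\log\rho_k}{k}. \tag{2}$$

If $\inf_k\rho_{k+1}/\rho_k>0$, in particular if the sequence is nondecreasing, then it works for all affine generalized $P_0$ problems on polyhedral sets exactly when $\Lambda=\infty$. More precisely, $\Lambda>n-1$ suffices in dimension $n$, while $\Lambda<p$, with $p$ a positive integer, allows divergence on a linear complementarity problem in dimension $9p+18$. For semialgebraic problems the exact condition is $\Gamma=\infty$, with no restriction on the ratios $\rho_{k+1}/\rho_k$. Hence the question of Tran et al. has a negative answer even for linear problems with unique solutions and doubly exponential parameters.

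The linear construction also limits adaptive rules. No fixed positive bound on $\|x_{k-1}\|/\rho_k$ can replace its convergence to zero. Moreover, with the smallest parameters allowed by the rule of Tran et al., the iterates can reach a norm triply exponential in the bit length of the data before they converge.

Our sufficient conditions combine the upper semicontinuity argument of Tran et al. with growth estimates. The main work lies in the examples, which consist of three stages, each inhibiting the next. Such rings are familiar as oscillators (Elowitz & Leibler, 2000), and related cyclic matrices produce spiralling reflected paths in an orthant (Bernard & El Kharroubi, 1991). Our linear ring multiplies the iterate by an arbitrarily high power of $\rho_k$ at every step while retaining the $P_0$ property and a unique solution.

Section 2 collects the definitions and the known results that we use. Section 3 contains the constructions and the main theorems. Section 4 lists two remaining questions.

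## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $P_K$ is the projection onto a closed convex set $K$.

### 2.1. Classes of generalized $P_0$ problems

Let $K=K^1\times\cdots\times K^m\subset\mathbb R^n$, where each $K^j$ is nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The solution set of $\mathrm{VI}(K,F)$ is

$$S=\{x\in K:\ \langle F(x),u-x\rangle\ge0\ \text{ for all }u\in K\}.$$

**Definition 2.1.1.** (Facchinei & Pang, 2003) The problem $\mathrm{VI}(K,F)$ is a *generalized $P_0$ problem* if any two distinct points $x,u\in K$ have a block $j$ with

$$x^j\ne u^j\quad\text{and}\quad\langle x^j-u^j,F^j(x)-F^j(u)\rangle\ge0 .$$

When all blocks are scalar, $F$ is then called a *$P_0$-function* on $K$. It is a *$P$-function* if the inequality can always be made strict.

For $K=\mathbb R^n_+$ we obtain the complementarity problem $x\ge0$, $F(x)\ge0$, $\langle x,F(x)\rangle=0$. If also $F(x)=Mx+q$ is a $P_0$-function, we call it a $P_0$ *linear complementarity problem* (LCP) of order $n$.

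**Definition 2.1.2.** A generalized $P_0$ problem is *admissible* if $S$ is nonempty and bounded. It is *affine* if $F$ is affine and $K$ is polyhedral. It is *semialgebraic* if $K$ and the graph of $F$ are semialgebraic sets.

### 2.2. Proximal subproblems

**Theorem 2.2.1.** (Facchinei & Pang, 2003; Tran et al., 2023, Theorem 3.1) For a generalized $P_0$ problem, $\rho>0$ and $w\in\mathbb R^n$, exactly one point $x\in K$ satisfies

$$\langle\rho F(x)+x-w,\ u-x\rangle\ge0\quad\text{for all }u\in K. \tag{3}$$

We denote this point by $J_\rho(w)$. The PPA is the iteration $x_k=J_{\rho_k}(x_{k-1})$, $k\ge1$. If $K=\mathbb R^n_+$, then $x^+=J_\rho(x)$ if and only if

$$x^+=\max\{0,\ x-\rho F(x^+)\} \tag{4}$$

componentwise. To compute a proximal step, it is therefore enough to exhibit one solution of (4).

**Theorem 2.2.2.** (Tran et al., 2023, Theorem 3.2) If the problem is admissible and (1) holds, then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k\,|\,S)\to0$.

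### 2.3. Weakly univalent and semialgebraic mappings

A mapping $g:\mathbb R^n\to\mathbb R^n$ is *weakly univalent* if it is a limit, uniformly on bounded sets, of continuous injective mappings.

**Theorem 2.3.1.** (Ravindran & Gowda, 2000) Let $g$ be weakly univalent, with $g^{-1}(0)$ nonempty and compact. Let $\Omega$ be the set of points at distance less than one from $g^{-1}(0)$. There is $\eta>0$ such that every weakly univalent $h$ with $\sup_{\bar\Omega}\|h-g\|<\eta$ satisfies $\varnothing\ne h^{-1}(0)\subset\Omega$.

**Proposition 2.3.1.** (Bochnak, Coste, & Roy, 1998, Proposition 2.6.2) A continuous semialgebraic function $f$ on a closed semialgebraic set satisfies $|f(u)|\le c(1+\|u\|)^D$ for some constants $c,D$.

## 3. Growth of the proximal parameters

A *parameter sequence* is a sequence of positive numbers tending to infinity. Its indices $\Lambda,\Gamma\in[0,\infty]$ are defined by (2). We say that it *solves* an admissible problem if $\operatorname{dist}(x_k\,|\,S)\to0$ for every $x_0\in\mathbb R^n$.

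### 3.1. Sufficient conditions

We first show that the PPA can fail only if the iterates keep pace with the parameters. The second half of the proof adapts the argument of Tran et al. (2023).

**Lemma 3.1.** For an admissible problem, $J_\rho(w)$ is continuous in $(\rho,w)$. Furthermore, there is $\delta>0$ such that, for every parameter sequence and every $x_0$, either $\operatorname{dist}(x_k\,|\,S)\to0$ or

$$\|x_{k-1}\|>\delta\rho_k\quad\text{for all sufficiently large }k. \tag{5}$$

*Proof.* Consider the normal map $g(v)=F(P_Kv)+v-P_Kv$ (Robinson, 1992), and put $G_\rho=\rho g+P_K$. Recall that $x=P_Kv$ exactly when $x\in K$ and $v-x$ is normal to $K$ at $x$. Hence $G_\rho(v)=w$ if and only if

$$v=x-F(x)+(w-x)/\rho\quad\text{with }x=J_\rho(w),$$

and in that case $P_Kv=x$. Thus $(\rho,v)\mapsto(\rho,G_\rho(v))$ is a continuous bijection of $(0,\infty)\times\mathbb R^n$. By invariance of domain it is a homeomorphism, so $J_\rho(w)=P_KG_\rho^{-1}(w)$ is continuous.

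The injective mappings $G_\rho/\rho$ tend to $g$ uniformly on bounded sets, so $g$ is weakly univalent. Its zero set $\{x-F(x):x\in S\}$ is nonempty and compact. Take $\Omega$ and $\eta$ from Theorem 2.3.1, and put

$$R=\max_{v\in\bar\Omega}\|P_Kv\|,\qquad \delta=\eta/(R+2).$$

Suppose that $\delta\rho\ge\max\{1,\|w\|\}$. The injective mapping $h=(G_\rho-w)/\rho$ satisfies $\|h-g\|\le(R+\|w\|)/\rho<\eta$ on $\bar\Omega$. Its zero therefore lies in $\Omega$, and $\|J_\rho(w)\|\le R$.

Choose $k_0$ with $\delta\rho_k\ge\max\{1,R\}$ for all $k\ge k_0$. If (5) fails, then $\|x_{k-1}\|\le\delta\rho_k$ for some $k\ge k_0$. By induction, $\|x_j\|\le R$ for all $j\ge k$. Dividing (3) by the parameter and passing to the limit shows that every accumulation point lies in $S$. Hence $\operatorname{dist}(x_k\,|\,S)\to0$. ∎

**Theorem 3.1.** Let $\{\rho_k\}$ be a parameter sequence.

(a) If $\Lambda>n-1$, it solves every affine admissible problem in $\mathbb R^n$.

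(b) If $\Gamma=\infty$, it solves every semialgebraic admissible problem.

*Proof.* (a) Write $F(x)=Mx+q$. We claim that, for some constant $c$,

$$\|J_\rho(w)\|\le c\rho^{\,n-1}(\|w\|+\rho)\qquad(\rho\ge1,\ w\in\mathbb R^n). \tag{6}$$

Since $K$ has finitely many faces, it suffices to treat the pairs $(\rho,w)$ for which $x=J_\rho(w)$ lies in the relative interior of one fixed face. The case of a vertex is clear. Otherwise, fix a point $a$ of the face and a matrix $E$ whose columns form an orthonormal basis of its direction space $L$. By (3), the vector $\rho F(x)+x-w$ is orthogonal to $L$. Writing $x=a+Eu$, we get

$$(I+\rho E^TME)u=E^T\big(w-a-\rho F(a)\big).$$

The matrix on the left is nonsingular for every $\rho>0$. Otherwise some nonzero $v\in L$ would have $v+\rho Mv\perp L$. A face of $K$ is a product of faces, so this orthogonality holds in each block, and

$$\rho\langle v^j,(Mv)^j\rangle=-\|v^j\|^2\quad\text{for all }j.$$

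This contradicts Definition 2.1.1, because $v$ is a multiple of a difference of two points of $K$.

The polynomial $\det(I+\rho E^TME)$ thus has no zero on $[1,\infty)$, so it is bounded away from zero there. The entries of the adjugate have degree at most $n-1$ in $\rho$. This proves (6).

Now suppose that (5) holds. By (6), $\|x_k\|\le c(1+1/\delta)\rho_k^{\,n-1}\|x_{k-1}\|$ for large $k$. Consequently,

$$\log(\delta\rho_{k+1})\le\log\|x_k\|\le(n-1)\log(\rho_1\cdots\rho_k)+O(k).$$

Since $\rho_k\to\infty$, we have $k=o(\log(\rho_1\cdots\rho_k))$, and so $\Lambda\le n-1$. Assertion (a) follows from Lemma 3.1.

(b) By (3) and the Tarski–Seidenberg theorem, $J_\rho(w)$ is semialgebraic in $(\rho,w)$. Lemma 3.1 and Proposition 2.3.1 give $\|J_\rho(w)\|\le c(\rho+\|w\|)^D$ for $\rho\ge1$, with constants $c,D\ge 1$. If (5) holds, then $\|x_k\|\to\infty$ and $\|x_k\|\le\|x_{k-1}\|^{D+1}$ for large $k$. Hence

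$$\log(\delta\rho_{k+1})\le\log\|x_k\|=O\big((D+1)^k\big),$$

so $\Gamma\le\log(D+1)<\infty$. Assertion (b) again follows from Lemma 3.1. ∎

### 3.2. The lower bound for linear complementarity problems

Estimate (6) allows one step to multiply the norm by a power of $\rho$. We now construct an LCP for which this happens at every step.

**Example 1.** Fix integers $p,\gamma\ge1$ and put $d=p+1$. The variables are divided into three *stages*, indexed cyclically by $\mathbb Z/3\mathbb Z$. Each stage has the $3d+3$ variables

$$y_0,\dots,y_d,\qquad z_0,\dots,z_d,\qquad r_1,\dots,r_d,\qquad \ell .$$

Thus $n=9p+18$. We take $K=\mathbb R^n_+$, with scalar blocks. A prime marks a variable of the preceding stage, and $F[\xi]$ denotes the component of $F$ paired with the variable $\xi$. Define $F(x)=Mx+q$ by setting, in each stage,

$$
\begin{aligned}
F[y_0]&=y_0+y_d'-z_d',\\
F[y_j]&=\gamma r_j-y_{j-1}+1 &&(1\le j\le d),\\
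F[z_j]&=z_j-y_j &&(0\le j\le d),\\
F[r_j]&=11y_{j-1}-10z_{j-1}+\ell &&(1\le j\le d),\\
F[\ell]&=\ell+z_d-1 .
\end{aligned} \tag{7}
$$

Informally, $z_j$ follows $y_j$ with a lag, so $y_0$ becomes positive when $y_d'$ falls. Each link of the chain $y_1,\dots,y_d$ multiplies this signal by about $\rho$. One step later the variables $r_j$ return the chain to zero, and this fall activates the next stage. The variable $\ell$ vanishes during these two steps and serves to make the solution unique.

**Lemma 3.2.** The mapping (7) is a $P_0$-function on $\mathbb R^n$, and its LCP has exactly one solution.

*Proof.* Let $v$ satisfy $v_t(Mv)_t<0$ for every $t$ with $v_t\ne0$. We must show that $v=0$. Denote the components of $v$ by the names of the variables.

If $z_j\neq0$, then $z_j(z_j-y_j)<0$. So in all cases $z_j=\theta_jy_j$ with $0\le\theta_j<1$. Both $y_j-z_j$ and $11y_j-10z_j$ are therefore positive multiples of $y_j$. If $\ell\ne0$, then $\ell(\ell+z_d)<0$, which implies $\ell y_d<0$.

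Suppose that $y_d>0$ in some stage. Then $\ell\le0$ in that stage. If $j\ge1$ and $y_j>0$, we have $\gamma r_j<y_{j-1}$. Were $y_{j-1}\le0$, we would get both

$$r_j<0\quad\text{and}\quad 11y_{j-1}-10z_{j-1}+\ell\le0,$$

contrary to the assumption on $v$. Thus $y_{j-1}>0$, and descending induction gives $y_0>0$. It follows that $y_0+y_d'-z_d'<0$, so $y_d'<0$.

The same argument for $-v$ shows that $y_d<0$ implies $y_d'>0$. Signs cannot alternate around a cycle of length three, so $y_d=0$ in all stages. Hence $z_d=\ell=0$ in all stages. The component of $Mv$ paired with $y_0$ is now $y_0$, so $y_0=z_0=0$. If $y_{j-1}=z_{j-1}=0$, the rows for $r_j$, $y_j$ and $z_j$ successively give $r_j=y_j=z_j=0$. Therefore $v=0$.

Next, let $x$ solve the LCP. Complementarity and $y_j\ge0$ give $z_j=y_j$. Then $F[y_0]=y_0$, so $y_0=0$. If $y_{j-1}=0$, then $F[y_j]\ge1$, so $y_j=0$. Hence all $y_j$ and $z_j$ vanish. This forces $\ell=1$, and then $F[r_j]=1$ forces $r_j=0$. The resulting point does solve the LCP. ∎

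We now describe the states through which the divergent iterates pass. Superscripts $A,B,C$ indicate stages.

**Definition 3.1.** Let $\sigma\ge10^4$. A point $x\in\mathbb R^n_+$ is *$(\sigma,U)$-loaded* if the following hold for some stage $A$, its predecessor $B$ and its successor $C$.

(L1) In stage $A$, all $r_j$ and $\ell$ vanish, and

$$y_0\ge3,\qquad y_j=\sigma(y_{j-1}-1)\ \ (1\le j\le d),\qquad y_d=U,\qquad \tfrac12y_j\le z_j\le2y_j\ \ (0\le j\le d).$$

(L2) We have $y_1^B=\dots=y_d^B=0$, $\ z_d^B\le2y_0^A$, and $y_0^C=\dots=y_d^C=0$.

(L3) Every variable of the stages $B$ and $C$ is at most $U/50$.

With $\kappa=\sigma/(\sigma-1)\le3/2$, the recursion in (L1) reads $y_j-\kappa=\sigma^j(y_0-\kappa)$. Together with $y_0\ge3$, it gives

$$y_0\le y_1\le\dots\le y_d,\qquad \tfrac12\sigma^dy_0\le y_d\le\sigma^dy_0 . \tag{8}$$

In particular, a loaded point satisfies $U\le\|x\|\le2\sqrt n\,U$.

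For an integer $t\ge3$, let $x(t)$ be the point with $y_0=t$, $y_j=10^4(y_{j-1}-1)$ for $j\geq 1$, and $z_j=y_j$ for all $j$ in one stage, and with all other variables zero. This integer point is $(10^4,U)$-loaded, where $10^{4d}t/2\le U\le10^{4d}t$.

**Lemma 3.3.** Let $x$ be $(\sigma,U)$-loaded, and let $\max\{10^4,\sigma/\gamma\}\le\rho\le U/12$. Then $J_\rho(x)$ is $(\rho,U^+)$-loaded for some $U^+\ge\rho^{\,p}U/8$.

*Proof.* We construct a point $x^+$ and verify every component of (4). Write $F^+=F(x^+)$. Define

$$
\begin{aligned}
y_0^{A+}&=\frac1{1+\rho}\Big(y_0^A+\frac{\rho z_d^B}{1+\rho}\Big), & y_j^{A+}&=0,\\
y_0^{B+}&=0, & y_j^{B+}&=0,\\
y_0^{C+}&=\frac{\rho z_d^A}{(1+\rho)^2}, & y_j^{C+}&=\rho\,(y_{j-1}^{C+}-1),
\end{aligned}
$$

for $1\le j\le d$. In all stages put $z_j^+=(z_j+\rho y_j^+)/(1+\rho)$, so that

$$\rho(y_j^+-z_j^+)=z_j^+-z_j,\qquad z_j^+-y_j^+=\frac{z_j-y_j^+}{1+\rho}. \tag{9}$$

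From $z_d^A\ge U/2$ and from (8), applied with $\rho$ in place of $\sigma$, we obtain

$$y_0^{C+}\ge\frac U{4\rho}\ge3,\qquad U^+:=y_d^{C+}\ge\frac{\rho^{\,p}U}8\ge1000\,U. \tag{10}$$

All the numbers defined so far are therefore nonnegative. By their definitions, (4) holds for every $z_j$ and for $y_0^A$ and $y_0^C$. We treat the remaining components one stage at a time, omitting the superscript of the current stage.

*Stage $C$.* Put $r_j^+=0$ and $\ell^+=0$. Since $y_j=0$, equation (4) holds for $y_1,\dots,y_d$. By (8) and (10), $\rho y_j^+\ge U/4\ge z_j$ for all $j$. Hence

$$\tfrac12y_j^+\le z_j^+\le2y_j^+,\qquad\text{and in particular}\qquad z_d^+\ge500\,U.$$

Using (9) and (L3), we find

$$r_j-\rho F^+[r_j]=r_j-\rho y_{j-1}^+-10(z_{j-1}^+-z_{j-1})\le\frac{11U}{50}-\frac U4<0$$

and $\ell-\rho F^+[\ell]=\ell-\rho(z_d^+-1)<0$. Thus (4) holds for $r_j$ and $\ell$.

*Stage $A$.* Put $\ell^+=0$ and $r_j^+=\rho(10z_{j-1}^+-11y_{j-1}^+)$. We have $z_d^+=(1+1/\rho)\,y_0^{C+}$, so

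$$3\le z_d^{A+}\le2y_0^{C+}. \tag{11}$$

Since $\ell=0$, the first inequality gives (4) for $\ell$.

By (L2), $(1+\rho)y_j^+\le3y_j$ for $j=0$, and this is trivial for $j\ge1$. In particular, $z_j-y_j^+\ge0.49\,y_j$. By (9),

$$r_j^+-y_{j-1}^+=\frac{10\rho}{1+\rho}\,(z_{j-1}-y_{j-1}^+)-(1+\rho)y_{j-1}^+\ge(9\cdot0.49-3)\,y_{j-1}\ge y_{j-1}.$$

Thus $r_j^+\ge0$, and (4) holds for $r_j$ because $r_j=0$. For $j\ge1$, the same estimate gives

$$y_j-\rho F^+[y_j]\le\sigma y_{j-1}-\gamma\rho\,(r_j^+-y_{j-1}^+)\le(\sigma-\gamma\rho)\,y_{j-1}\le0,$$

which is (4) for $y_j$. Finally, $y_j^+\le U$, $z_j^+\le2U$ and $r_j^+\le10z_{j-1}\le20U$.

*Stage $B$.* Put

$$\ell^+=\frac{\max\{0,\ \ell+\rho(1-z_d^+)\}}{1+\rho},\qquad r_j^+=\max\{0,\ r_j+10\rho z_{j-1}^+-\rho\ell^+\}.$$

These values satisfy (4) for $\ell$ and $r_j$. For $j\ge1$ we have $y_j=0$ and $F^+[y_j]\ge1$, so (4) holds for $y_j$. The predecessor of $B$ is $C$, so (9) gives

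$$y_0-\rho F^+[y_0]=y_0+z_d^C-z_d^{C+}\le U/25-500\,U<0 .$$

This is (4) for $y_0$. Since $\rho z_j^+\le z_j$ and $\ell^+\le\max\{\ell,1\}$, all new variables of this stage are at most $U$.

We have shown that $x^+=J_\rho(x)$. Now let the stages $(C,A,B)$ take the roles of $(A,B,C)$. Condition (L1), with $\rho$ and $U^+$, was verified in stage $C$. Condition (L2) follows from the definition of $x^+$ and from (11). Condition (L3) holds because $20U\le U^+/50$ by (10). ∎

**Theorem 3.2.** Let $\{\rho_k\}$ be a parameter sequence with $\inf_k\rho_{k+1}/\rho_k>0$. If $\Lambda<p$ for a positive integer $p$, then there are a $P_0$ LCP of order $9p+18$, with integer data and a unique solution, and a nonnegative integer starting point for which $\|x_k\|\to\infty$. Consequently, the following are equivalent:

(i) $\Lambda=\infty$;

(ii) $\{\rho_k\}$ solves every affine admissible problem;

(iii) $\{\rho_k\}$ solves every $P_0$ LCP that has a unique solution.

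*Proof.* Choose integers $\gamma\ge1$ and $\mu\ge8$ with $\rho_k\le\gamma\rho_{k+1}$ and $\mu\rho_k\ge10^4$ for all $k$. Let $F$ be given by (7), and consider the LCP with mapping $\mu F$. By Lemma 3.2 it is a $P_0$ LCP with a unique solution. Its iterates are those of $F$ with parameters $\mu\rho_k$.

Since $\Lambda<p$, there is $c>0$ such that $\rho_{k+1}\le c(\rho_1\cdots\rho_k)^p$ for all $k\ge0$, the empty product being one. Take $x_0=x(t)$, with $t$ so large that $x_0$ is $(10^4,U_0)$-loaded and $U_0\ge12\mu c$. Put $\sigma_0=10^4$ and $\sigma_k=\mu\rho_k$ for $k\ge1$. We claim that $x_k$ is $(\sigma_k,U_k)$-loaded with

$$U_k\ge(\rho_1\cdots\rho_k)^p\,U_0 .$$

If this holds for $k$, then $U_k\ge12\mu\rho_{k+1}$. Lemma 3.3 therefore applies with $\rho=\mu\rho_{k+1}$ and yields

$$U_{k+1}\ge(\mu\rho_{k+1})^pU_k/8\ge\rho_{k+1}^{\,p}U_k .$$

The claim follows by induction, and $\|x_k\|\ge U_k\to\infty$.

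This proves the first assertion, and hence that (iii) implies (i). Theorem 3.1(a) shows that (i) implies (ii), and (iii) is a special case of (ii). ∎

### 3.3. The lower bound for polynomial problems

For polynomial mappings, one odd power can replace the whole amplifying chain. Six variables then suffice, and consecutive parameters need not be related.

**Example 2.** Fix an odd integer $s\ge3$. Take three cyclic stages, each with two variables $y,z$. Let $K=\mathbb R^6_+$ and

$$F[y]=y+(y'-z')^s,\qquad F[z]=z-y. \tag{12}$$

This mapping is a $P$-function on $\mathbb R^6$. To see this, let $\Delta$ denote differences between two points, and suppose that $\Delta\xi\,\Delta F[\xi]\le0$ for all six variables $\xi$. Then $\Delta z=\theta\,\Delta y$ with $\theta\in[0,1]$ in each stage. If $\Delta y>0$, we must have $\Delta(y'-z')<0$, and hence $\Delta y'<0$. The same holds with the signs reversed. As the cycle is odd, all differences vanish.

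Since $F(0)=0$, the origin solves the complementarity problem. By the $P$ property, every $x\neq0$ has a component with $x_tF_t(x)>0$, so there is no other solution.

We call $x\in\mathbb R^6_+$ *$U$-charged* if, for some stage $A$ with predecessor $B$ and successor $C$,

$$y^A=U,\qquad U/2\le z^A\le U,\qquad y^C=0,\qquad\max\{y^B,z^B,z^C\}\le20\,U^{1/s}.$$

**Lemma 3.4.** Let $x$ be $U$-charged, $\rho\ge100$ and $U\ge(10\rho)^2$. Then, for the mapping (12), $J_\rho(x)$ is $U^+$-charged for some $U^+\ge U^{s/2}$.

*Proof.* Put $a=U/(1+\rho)$. Since $U\ge10^6$, all coordinates of $x$ are at most $U$. In each stage let $z^+=(z+\rho y^+)/(1+\rho)$, and define successively

$$y^{B+}=0,\qquad y^{A+}=\frac{U+\rho\,(z^{B+})^s}{1+\rho},\qquad y^{C+}=U^+=\frac{\rho\,(z^{A+}-y^{A+})^s}{1+\rho}.$$

We have $z^{B+}=z^B/(1+\rho)\le a$ and $\rho(z^{B+})^s\le20^s100^{1-s}U\le U$. It follows that $y^{A+}\le2a$, $z^{A+}\le3a$ and

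$$z^{A+}-y^{A+}=\frac{z^A-y^{A+}}{1+\rho}\ge\frac{2a}5 .$$

Consequently,

$$U^+\ge\Big(\frac a5\Big)^s\ge\Big(\frac U{10\rho}\Big)^s\ge U^{s/2}\ge1000\,U. \tag{13}$$

Thus $x^+\ge0$, and (4) holds by definition for every variable except possibly $y^B$. For that variable, put

$$u=y^{C+}-z^{C+}=\frac{U^+-z^C}{1+\rho}\ge999a\ge1 .$$

Then $\rho F^+[y^B]=\rho u^s\ge\rho u\ge U\ge y^B$, as required. Hence $x^+=J_\rho(x)$.

Finally, $U^+/2\le z^{C+}\le U^+$. By (13), the numbers $y^{A+},z^{A+},z^{B+}$ are at most $3a\le15(U^+)^{1/s}$. So $x^+$ is $U^+$-charged, with $(C,A,B)$ in the roles of $(A,B,C)$. ∎

**Theorem 3.3.** For any parameter sequence $\{\rho_k\}$, the following are equivalent:

(i) $\Gamma=\infty$;

(ii) $\{\rho_k\}$ solves every semialgebraic admissible problem;

(iii) $\{\rho_k\}$ solves every complementarity problem in $\mathbb R^6$ given by a polynomial $P$-function that vanishes at the origin.

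If $\Gamma<\infty$, then $\|x_k\|\to\infty$ for some problem in (iii) and some $x_0\ge0$.

*Proof.* Theorem 3.1(b) shows that (i) implies (ii). Each problem in (iii) has the unique solution $0$, so (ii) implies (iii).

Suppose that $\Gamma<\infty$, and choose $\mu>0$ with $\mu\rho_k\ge100$ for all $k$. There are $b\ge2$ and $c>0$ such that $\log(10\mu\rho_{k+1})\le cb^k$ for all $k\ge0$. Take an odd $s\ge2b$ and the mapping $\mu F$, where $F$ is given by (12). Start with $y=z=U_0=e^{2c}$ in one stage and with all other variables zero. This point is $U_0$-charged. By induction, Lemma 3.4 with $\rho=\mu\rho_{k+1}$ shows that every $x_k$ is $U_k$-charged with

$$U_k\ge U_0^{\,b^k}\ge(10\mu\rho_{k+1})^2 .$$

Hence $\|x_k\|\to\infty$, and (iii) fails. ∎

### 3.4. Particular choices of the parameters

**Corollary 3.1.**

(a) Every nondecreasing parameter sequence with $\log\rho_k=O(k)$ fails to solve some uniquely solvable $P_0$ LCP of order 27.

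(b) For $b>1$, the sequence $\rho_k=2^{b^k}$ solves all affine admissible problems of dimension $n<b$. It fails to solve some uniquely solvable $P_0$ LCP of order $9\lfloor b\rfloor+18$.

(c) The sequence $\rho_k=2^{k!}$ solves all semialgebraic admissible problems.

*Proof.* We have $\Lambda=0$ in (a), $\Lambda=b-1$ in (b), and $\Gamma=\infty$ in (c). Apply Theorems 3.1 and 3.2. ∎

**Remark 3.1.** The two growth conditions are different. Let $k_1=1$ and $k_{i+1}=2^{k_i^2}$, and put $\rho_k=k_i^{k_i}$ for $k_i\le k<k_{i+1}$. This sequence is nondecreasing and satisfies $\rho_k\le k^k$, so $\Gamma=0$. For $i\geq2$ and $k=k_{i+1}-1$, the quotient defining $\Lambda$ is at least $k_i\log2/\log k_i$, so $\Lambda=\infty$. The sequence therefore solves all affine admissible problems, but not all polynomial ones. Since $\rho_k\le2^{2^k}$, Corollary 3.1(b) also shows that enlarging the parameters can destroy the guarantee for affine problems.

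We finally consider parameters that depend on the iterates. The rule in part (b) below selects, for $k\ge2$, the smallest values allowed in Remark 3.1 of Tran et al. (2023).

**Corollary 3.2.** There are an integer matrix $M$ of order 27 and an integer vector $q$ with the following property. For every integer $N\ge1$, the mapping $Mx+q/(144N)$ defines a uniquely solvable $P_0$ LCP, and there is a starting point $x_0\ge0$, lying in a ball independent of $N$, such that:

(a) if $\rho_k=N\|x_{k-1}\|$ for all $k$, then $\rho_k\to\infty$ and $\|x_k\|\to\infty$;

(b) if $\rho_1=10^4$ and $\rho_k=\max\{\rho_{k-1},\,k,\,k\|x_{k-1}\|\}$ for $k\ge2$, then $\{x_k\}$ converges to the solution, but $\|x_N\|\ge2^{2^N}$.

*Proof.* Take Example 1 with $p=\gamma=1$, and put $\tau=1/(144N)$. Multiplying $q$ and the starting point by $\tau$ multiplies the solution and, by (4), all iterates by $\tau$. Let $x_0=\tau x(144N)$. Since $2\sqrt{27}<12$, we have $5\cdot10^7\le\|x_0\|\le12\cdot10^8$.

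Suppose that $x_{k-1}/\tau$ is $(\sigma,U)$-loaded and that $\sigma\le\rho_k\le N\|x_{k-1}\|$. Then $\|x_{k-1}\|\le12\tau U$, so $\rho_k\le U/12$. By Lemma 3.3, $x_k/\tau$ is $(\rho_k,U^+)$-loaded and

$$\|x_k\|\ge\tau U^+\ge\frac{\rho_k\|x_{k-1}\|}{96}\ge100\,\|x_{k-1}\|. \tag{14}$$

In (a), we have $\rho_1\ge10^4$, and (14) shows inductively that the parameters increase. Thus (14) holds for all $k$, which proves (a).

In (b), induction gives $\rho_k\le N\|x_{k-1}\|$ and (14) for $1\le k\le N$. For $2\le k\le N$ we also have $\rho_k\ge\|x_{k-1}\|$, so

$$\|x_k\|/96\ge(\|x_{k-1}\|/96)^2 .$$

Since $\|x_1\|/96\ge4$, we obtain $\|x_N\|\ge2^{2^N}$. The rule satisfies (1), so convergence follows from Theorem 2.2.2. ∎

**Remark 3.2.** For $N=2^L$, the problem and the starting point in Corollary 3.2 are described by $O(L)$ bits. In part (b), the iterates nevertheless reach norm $2^{2^{2^L}}$. Any general bound in terms of the bit length that quantifies the boundedness in Theorem 2.2.2 must therefore be at least triply exponential, even for this rule and one fixed matrix.

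## 4. Conclusion

We have characterized the parameter sequences tending to infinity that solve all semialgebraic generalized $P_0$ problems with nonempty bounded solution sets. Under the condition $\inf_k\rho_{k+1}/\rho_k>0$, we have done the same for affine problems. In both cases, complementarity problems with unique solutions already force the full growth condition. Two questions are left open.

(Q1) Under the assumption of Theorem 3.2 and for finite $\Lambda$, the least order of a uniquely solvable $P_0$ LCP that the sequence fails to solve lies between $\Lambda+1$ and $9\lfloor\Lambda\rfloor+27$. What is its precise asymptotic behavior as $\Lambda\to\infty$?

(Q2) Which parameter sequences with $\inf_k\rho_{k+1}/\rho_k=0$ solve all affine admissible problems? The condition $\Lambda=\infty$ remains sufficient, but our construction does not show that it is necessary.
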